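# A maximal correlation condition for consistency of kernel independence tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert-Schmidt Independence Criterion (HSIC) tests independence using one kernel on each of two domains. The test is known to be consistent against any fixed alternative when both kernels are characteristic, so no kernel has to be designed on the joint domain. We determine what this simplification costs in samples. For local alternatives, whose density relative to the product of the marginals is uniformly close to one, the best HSIC test needs $1/\rho^2$ samples up to logarithmic factors, where $\rho$ is the maximal correlation. The lower bound assumes nothing about the kernels: they may be unbounded, learned, or chosen with knowledge of the alternative. It follows that every HSIC test can need exponentially many samples in the dimension on a problem where one kernel on the joint domain needs polynomially many.

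## 1 Introduction

Given kernels $k$ on $\mathcal X$ and $l$ on $\mathcal Y$, HSIC compares a joint distribution $P_{XY}$ with $P_XP_Y$ through their embeddings under the product kernel $kl$ [9, 10]. Distance covariance is one instance [20]. Building on Lyons [13], Gretton [8] showed that characteristic, translation invariant $c_0$-kernels on the two domains suffice to detect all dependence. Only the characteristic property is needed [21], and the permutation test is then consistent [19]. These results do not say how much power is lost by using a product. Detection rates are known for particular families of kernels [1, 17, 23]. Xu, Liu and Sutherland [22] learn $k$ and $l$ to maximize power, and compare the result experimentally with tests built on functions of the pair. We know of no earlier bound that separates all product kernels from unrestricted tests.

We prove such a bound. Write $P_0=P_XP_Y$ and suppose that
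$$dP_{XY}=(1+h)\,dP_0,\qquad |h|\le\varepsilon\le1. \tag{1}$$
Let $\rho=\sup_{f,g}\operatorname{corr}(f(X),g(Y))$ be the maximal correlation [18]. Theorem 5 shows that every HSIC test of level $\alpha$ on $n$ samples has power at most
$$\alpha+C(\varepsilon+n\rho^2)^c\log n,$$
with absolute constants $C,c>0$. Theorem 6 shows that suitable characteristic kernels give a consistent test when $n\rho^2\to\infty$. Here $\rho$ is the operator norm of $h$, viewed as an integral operator. A kernel on the joint domain succeeds under the same condition on the Hilbert-Schmidt norm $\|h\|_2$, which can be exponentially larger.

Baker's factorization of the covariance operator [3] suggests the answer, since it gives $\mathrm{HSIC}(X,Y)\le\rho^2\sqrt{\mathrm{HSIC}(X,X)\,\mathrm{HSIC}(Y,Y)}$. This compares the mean of the statistic with its null standard deviation. It does not bound power, because the variance may come from events too rare to be observed. Indeed, we show that our bound is false without a factor growing with $n$.

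## 2 Results

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $n\ge2$. Put $x_i=X_i$ and $y_{\pi(i)}=Y_i$, where $\pi$ is an independent uniform permutation. We call $(x,y)$ the *unpaired sample*. A *product test of rank $D$* rejects when $T(\pi)>t$, where
$$T(\sigma)=\sum_{r=1}^D\sum_{i,j}A^r_{ij}B^r_{\sigma(i)\sigma(j)}.$$
The symmetric matrices $A^r,B^r$ and the threshold $t$ may be any measurable functions of $(x,y)$ and of independent auxiliary randomness.

Biased and unbiased HSIC have rank one, with $A^1,B^1$ suitably centred Gram matrices. Fixed thresholds and exact or Monte Carlo permutation thresholds are allowed. So are kernels learned on held-out data (condition on those data), and kernels selected from the unpaired sample, in the spirit of [4].

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $C,c$ for positive absolute constants.

### 2.1 Preliminary results

Three known inequalities are needed.

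**Proposition 1 (Random sums).** *Let $\xi_i$ be independent uniform signs, $r>0$ and $t\in\mathbb R$.*

*(a) If $v_1,\dots,v_m$ are i.i.d. in a separable Hilbert space and $\|v_i\|\le b$, then*
$$\mathbb E\Big\|\sum_iv_i\otimes v_i\Big\|_{op}\le2m\|\mathbb E\,v_1\otimes v_1\|_{op}+Cb^2\log(2m).$$

*(b) For real $a_i$, $\ \mathbb P(|\sum_ia_i\xi_i-t|\le r)\le C\big(\sum_i\min(a_i^2/r^2,1)\big)^{-1/2}$.*

*(c) If a multilinear quadratic polynomial $p$ has $k$ monomials $\xi_i\xi_j$ on disjoint pairs of variables, each with coefficient at least $r$ in absolute value, then $\mathbb P(|p(\xi)-t|\le r)\le Ck^{-1/10}$.*

Part (a) is Rudelson's inequality, obtained by symmetrization and [15, Theorem 1] on the span of the $v_i$. Part (b) is Esseen's form of the Kolmogorov-Rogozin inequality [7]. Part (c) follows from [14, Theorem 1.6].

Call a random bijection $\sigma$ between two sets of size $m$ *$\kappa$-regular*, for $\kappa\ge1$, if
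$$\mathbb P(\sigma)\propto\prod_iM_{i\sigma(i)},\qquad M=\mathbf 1\mathbf 1^\top+\Theta,\qquad|\Theta_{ia}|\le\tfrac12,\qquad\|\Theta\|_{op}\le\kappa\sqrt m.$$
For vectors and matrices, set
$$|f|_*^2=\|f\|^2+(\mathbf 1^\top f)^2,\qquad|A|_*^2=\|A\|^2+\|A\mathbf 1\|^2+\|A^\top\mathbf 1\|^2+(\mathbf 1^\top A\mathbf 1)^2.$$

**Proposition 2 (Weighted bijections).** *Let $\sigma,\sigma_1,\sigma_2$ be $\kappa$-regular, of sizes $m,m_1,m_2$, with $\sigma_1,\sigma_2$ independent.*

*(a) The probability that $\sigma$ takes prescribed values at one or two given points is at most $81$ times that for a uniform bijection.*

*(b) $\big\|\sum_if_ig_{\sigma(i)}\big\|_{L^2}\le C\kappa|f|_*|g|_*/\sqrt m$.*

*(c) $\big\|\sum_{i,j}A_{ij}B_{\sigma_1(i)\sigma_2(j)}\big\|_{L^2}\le C\kappa^2|A|_*|B|_*/\sqrt{m_1m_2}$.*

*Proof.* Exchanging two values changes the weight by a factor of at most $9$, so $\mathbb P(\sigma(i)=a)\le9/m$. Conditioning on $\sigma(i)$ and repeating gives (a).

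Let $\Pi$ be the permutation matrix of $\sigma$. We claim that, for every matrix $S$,
$$F=\langle S,\Pi-M/m\rangle\quad\text{satisfies}\quad\mathbb EF^2\le C\kappa^2\|S\|^2/m. \tag{2}$$
We use exchangeable pairs, as in [5]. Put $N_{ij}=M_{i\sigma(j)}$ and $S'_{ij}=S_{i\sigma(j)}$. For distinct $i,j,k$, let the *rotation* $\sigma^{ijk}$ send $i,j,k$ to $\sigma(j),\sigma(k),\sigma(i)$ and agree with $\sigma$ elsewhere. Define
$$\mathcal LF=\frac1{3m^2}\sum_{i,j,k\text{ distinct}}N_{ij}N_{jk}N_{ki}\,\big(F(\sigma^{ijk})-F(\sigma)\big).$$
Each rate is the product of the three new weights, so the rates are reversible for the law of $\sigma$. By (a), $\mathbb E\sum_iS_{ii}'^2\le C\|S\|^2/m$. Hence
$$-\mathbb E[F\mathcal LF]\le\frac C{m^2}\sum_{i,j,k}\mathbb E\big(F(\sigma^{ijk})-F(\sigma)\big)^2\le C\|S\|^2/m.$$

Write $\sum_{k\ne i,j}N_{jk}N_{ki}=m(1+\zeta_{ij})$. This sum is $(N^2)_{ji}+O(1)$. Expanding the square gives $\|N^2-m\mathbf 1\mathbf 1^\top\|\le3\kappa m^{3/2}$, so $\|\zeta\|\le C\kappa\sqrt m$. By cyclic symmetry,
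$$\mathcal LF=\frac1m\sum_{i,j}N_{ij}(1+\zeta_{ij})(S'_{ij}-S'_{ii}).$$
The vector with entries $m^{-1}\sum_jN_{ij}(1+\zeta_{ij})-1$ has norm at most $C\kappa$. Cauchy-Schwarz therefore gives
$$|\mathcal LF+F|\le C\kappa\Big(\|S\|/\sqrt m+\big(\textstyle\sum_iS_{ii}'^2\big)^{1/2}\Big).$$
Now (2) follows from $\mathbb EF^2=-\mathbb E[F\mathcal LF]+\mathbb E[F(\mathcal LF+F)]$.

Part (b) is the case $S=fg^\top$, since $|f^\top Mg|\le C\kappa\sqrt m|f|_*|g|_*$.

For (c), expand $\langle A,\Pi_1B\Pi_2^\top\rangle$ using $\Pi_k=M_k/m_k+R_k$. For the term with both $R_k$, apply (2) to $R_1$, and then to $R_2$ in each entry of $AR_2B^\top$. For the mixed terms, use (2) with $\|AM_2B^\top\|\le C\kappa\sqrt{m_2}|A|_*|B|_*$ and its analogue for $M_1$. For the last term, substituting $M_k=\mathbf 1\mathbf 1^\top+\Theta_k$ gives $|\langle A,M_1BM_2^\top\rangle|\le C\kappa^2\sqrt{m_1m_2}|A|_*|B|_*$. ∎

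The next two propositions take the place of moment assumptions on the kernels. A *spanner* of a finite family in a $D$-dimensional space is a nonempty subfamily of at most $D$ vectors, of which every member of the family is a combination with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal volume is a spanner [2]. If all the vectors vanish, any one of them will do.

**Proposition 3 (Truncation at low rank).** *Let $S$ be an $n\times n$ matrix of rank at most $D$, with $\sum_{i,a}\min(S_{ia}^2/r^2,1)\le Rn$. Changing at most $D^2Rn\log_2(2n)$ entries gives a matrix $S'$ of rank at most $D\log_2(2n)$ with $\|S'\|^2\le D^4r^2Rn$.*

*Proof.* Repeatedly remove a spanner from the remaining rows, and let $p(i)$ be the round in which row $i$ is removed. Define $p'(a)$ likewise for columns. For every $p\le p(i)$ and $p'\le p'(a)$, the rows of round $p$ and the columns of round $p'$ meet in an entry of magnitude at least $|S_{ia}|/D^2$. Thus $p(i)p'(a)>Rn$ implies $|S_{ia}|<D^2r$.

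Set $S_{ia}$ to zero when $2^{\lfloor\log_2p(i)\rfloor}p'(a)\le Rn$. The norm bound follows. There are at most $D2^k$ rows with $\lfloor\log_2p(i)\rfloor=k$, and they all lose the same set of at most $DRn2^{-k}$ columns. This gives the other two bounds. ∎

**Proposition 4 (Partition of an array).** *Let vectors $f_p\in\mathbb R^D$ be indexed by the positions of an $N\times N$ array. Put $\ell=\lceil\log_2N^2\rceil+1$ and $L=2D\ell^2$. The positions can be partitioned into at most $\ell^3$ parts $P$, each with a random set $\Sigma_P$ of at most $D$ positions of the array, such that:*

*(a) every $f_p$ with $p\in P$ is a combination of the vectors at $\Sigma_P$ with coefficients in $[-1,1]$;*

*(b) if $P$ meets $e_1$ rows and $e_2$ columns and has $e_3$ elements, then $\Sigma_P$ meets any given row, column or position with probability at most $3L/e_1$, $3L/e_2$ or $3L/e_3$, respectively.*

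*Proof.* Take $\ell^3$ boxes, labelled by triples $(b_1,b_2,b_3)$ of powers of two in $[1,2^{\ell-1}]$. Start with all positions in the box with the largest labels, and process the boxes in decreasing order of $b_1b_2b_3$.

If $b_3<L$, let the contents form a part and let $\Sigma_P$ be any spanner of them. Otherwise perform $k=\lfloor b_3/L\rfloor$ rounds, stopping if the box empties. Each round has two moves.

- Choose a spanner of the vectors still in the box, and move its positions to the box $(b_1,b_2,b_3/2)$.
- If a row has now been met by more than $Lk/b_1$ of this box's spanners, move its remaining positions to $(b_1/2,b_2,b_3)$. Then treat the columns in the same way, using $b_2$.

Whatever remains forms a part $P$, and $\Sigma_P$ is uniform among the $k$ spanners. Thus (a) holds.

One box lowers the first label in fewer than $b_1/(2\ell^2)$ rows, and the second in fewer than $b_2/(2\ell^2)$ columns. It lowers the third at no more than $b_3/(2\ell^2)$ positions. In particular, no label falls below one. Only $\ell^2$ boxes share a value of a given label, so every part has $e_j\le b_j$ for $j=1,2,3$.

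If $b_3<L$, (b) is now trivial. Otherwise a position is met with probability at most $1/k\le2L/e_3$. A row is met with probability at most $L/b_1+1/k\le3L/e_1$, and similarly for a column. ∎

### 2.2 A bound for all product kernels

We couple the null and the alternative so that they share the unpaired sample and differ in few pairings. We then show that the change in $T$ is much smaller than its distance from the threshold. The idea of first isolating a few influential coordinates comes from regularity lemmas for polynomial threshold functions [6]. Here the isolation must also preserve low rank.

**Theorem 5 (Product kernels and maximal correlation).** *Assume (1). For every product test of rank $D$, the rejection probabilities under $P_{XY}$ and under $P_0$ differ by at most*
$$CD\,(\varepsilon+n\rho^2)^c\log n.$$

*Proof.* If $\varepsilon\le1/n$, the two sample laws are within $((1+\varepsilon^2)^n-1)^{1/2}\le2\sqrt\varepsilon$ in total variation, and we are done. Otherwise put
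$$\lambda=\sqrt\varepsilon+n\rho^2\ge n^{-1/2},\qquad q=\lfloor\lambda^{-c_0}\rfloor,$$
for a small absolute constant $c_0$. We may assume that $q$ exceeds a large multiple of $D\log n$, since the asserted bound is otherwise trivial. It then suffices to bound the difference by $Cq^{-1/10}$.

Write $a\preceq b$ if $a\le q^Cb$, with $C$ absolute and independent of $c_0$. Only finitely many such exponents occur. We take $c_0$ small enough that every bound of the form $q^C\sqrt\lambda$ below is at most $q^{-2}$. Call an event *likely* if it fails with probability $O(q^{-1/10})$. By Markov's inequality, a nonnegative variable with mean $\preceq b$ is likely $\preceq b$.

**Step 1: the coupling.** Draw $(x,y,\pi)$ under $P_0$. Include each index in a set $J$ independently with probability $\lambda$, and put $J'=\pi(J)$ and $m=|J|$. Let $\Theta_{ia}=h(x_i,y_a)/\lambda$ and $M_{ia}=1+\Theta_{ia}$, so that $|\Theta_{ia}|\le\lambda\le1/2$.

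Define $\tilde\pi$ to agree with $\pi$ off $J$. On $J$, draw it afresh as a bijection onto $J'$, with probability proportional to $\prod_{i\in J}M_{i\tilde\pi(i)}$. Let $Z$ be the average of this product over all such bijections.

After reweighting by $Z$, the law of $(x,y,J,\tilde\pi)$ has density $\prod_{i\in J}M_{i\tilde\pi(i)}$ relative to that of $(x,y,J,\pi)$. Averaging over $J$ gives $\prod_i(1+h(x_i,y_{\tilde\pi(i)}))$, which is the density under $P_{XY}$. So the law of $(x,y,\tilde\pi)$ is within $\mathbb E|Z-1|$ of the alternative in total variation.

We bound $Z$ by a standard second moment calculation (compare [11]). Condition on $J$ and $J'$, and let $s_k$ be the singular values of $h/\lambda$, so that $\sum_ks_k^2\le\lambda^2$. We have $\mathbb EZ=1$. In the expansion of $\mathbb EZ^2$, each cycle of length $j$ in the relative permutation of two bijections contributes a factor $1+\sum_ks_k^{2j}\le1+\lambda^2$. The generating function for the number of cycles gives
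$$\mathbb EZ^2\le\prod_{i\le m}(1+\lambda^2/i).$$
Thus $\mathbb E|Z-1|\preceq\lambda$.

Apply Proposition 1(a) to the rows of $\Theta_{J\times J'}$ given $y$, and then to the vectors $h(\cdot,y_a)/\lambda\in L^2(P_X)$. This gives
$$\mathbb E\big[\|\Theta_{J\times J'}\|_{op}^2\mid J,J'\big]\le4m^2\rho^2/\lambda^2+Cm\log(2n).$$
Since $n\rho^2\le\lambda$, the event
$$\mathcal G=\{\lambda n/2\le m\le2\lambda n,\ \|\Theta_{J\times J'}\|_{op}\le q\sqrt m\}$$
is likely.

From now on, condition on $(x,y)$ and the test's auxiliary randomness, and count failures only within $\mathcal G$. Then $T$ and $t$ are fixed, and $\pi$ is uniform. Increase $t$ slightly so that it is not a value of $T$, leaving the test unchanged. It remains to show that, likely,
$$|T(\tilde\pi)-T(\pi)|<|T(\pi)-t|. \tag{3}$$

**Step 2: decomposition of the statistic.** Call a pair $(i,a)$ a *cell*, and identify a permutation with its $n$ cells. Write
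$$S(\sigma)=\sum_iS_{i\sigma(i)},\qquad[A,B](\sigma)=\sum_{i\ne j}A_{ij}B_{\sigma(i)\sigma(j)}.$$
A matrix with zero diagonal is *centred* if its row and column sums vanish. It is *additive* if its off-diagonal entries have the form $\phi_i+\psi_j$. These two classes are orthogonal complements among matrices with zero diagonal. If $A$ or $B$ is additive, then $[A,B](\sigma)=S(\sigma)$ for some $S$ of rank at most two.

We construct a scale $s>0$, a set $V$ of $\preceq n$ cells, and a set $\mathcal W$ of $\preceq n^2$ ordered pairs of cells, with the following two properties. Put $H=\sigma\cap V$, and let $\omega(\sigma)$ record $H$ and the pairs of cells of $\sigma$ that lie in $\mathcal W$. First, for every $\sigma$,
$$T(\sigma)=U(\sigma)+S^H(\sigma)+\text{a function of }\omega(\sigma). \tag{4}$$
Here $U$ is a fixed sum of $\preceq1$ terms $[A,B]$, with $A,B$ centred and $\|A\|\|B\|\preceq sn$. The matrix $S^H$ depends only on $H$ and has rank $\preceq1+|H|$. Second, it is likely that
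$$s\preceq|T(\pi)-t|. \tag{5}$$

Let $N=n(n-1)$. For a matrix $A$, define an $N\times N$ array, indexed by ordered pairs of distinct indices, by
$$\partial A_{(i,i'),(j,j')}=A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}$$
when the four indices are distinct, and by zero otherwise. A *switch* $z=(i,i';a,a')$ consists of two distinct rows and two distinct columns. For switches $z$ and $z'=(j,j';b,b')$, put
$$Q(z,z')=\sum_r\partial A^r_{(i,i'),(j,j')}\,\partial B^r_{(a,a'),(b,b')}.$$

Apply Proposition 4 to the arrays of vectors $(\partial A^r)_r$ and $(\partial B^r)_r$. The products $P\times P'$ of the resulting parts divide the pairs of switches into $\preceq1$ *blocks*. For a block, let $e_1$ and $e_2$ count the first and second switches that occur in it, let $e_3$ be its size, and let $w$ be the maximum of $|Q|$ on it.

Draw $\Sigma_P$ and $\Sigma_{P'}$ independently, and choose an element of $\Sigma_P\times\Sigma_{P'}$ that maximizes $|Q|$. Its law $\nu$ is supported on $\{|Q|\ge w/D^2\}$. With $\nu_1,\nu_2$ its marginals,
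$$\max\nu_1\preceq1/e_1,\qquad\max\nu_2\preceq1/e_2,\qquad\max\nu\preceq1/e_3.$$
Let $\Gamma$ be a sufficiently large fixed power of $q$. Call the block *thin* if
$$\min(e_1,e_2)\le\Gamma N^2/n\qquad\text{or}\qquad e_3\le\Gamma N^4/n^2.$$
Let $s$ be the maximum of $nw\sqrt{e_3}/N^2$ over blocks that are not thin. If there are none, or the maximum is zero, take $s=\min_\sigma|T(\sigma)-t|$, in which case (5) is immediate.

*Proof of (5).* Take a block attaining $s$. Generate $\pi$ by listing the rows and the columns in independent uniform orders and matching the two lists. From consecutive couples in the lists, form disjoint groups $G_1,G_1',\dots,G_q,G_q'$ of $m_1=\lfloor n/(4q)\rfloor$ switches each. In each switch $z$, exchange the two columns or not according to an independent sign $\xi_z$. Given the lists, $T(\pi)$ is a multilinear quadratic polynomial in the signs. By symmetry of $A^r$ and $B^r$, the coefficient of $\xi_z\xi_{z'}$ is $Q(z,z')/2$.

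Since $w>0$, the pairs charged by $\nu$ have four distinct rows and four distinct columns. So $\nu(G_k\times G_k')$ has mean at least $m_1^2/N^4$. The joint probabilities of up to four of the switches are at most $1+C/n$ times those of independent uniform switches. The variance divided by the squared mean is therefore at most
$$\frac Cn+\frac{CN^2(\max\nu_1+\max\nu_2)}{m_1}+\frac{CN^4\max\nu}{m_1^2}\le\frac C{q^2},$$
by the choice of $\Gamma$. Hence, likely, every $k$ has $\nu(G_k\times G_k')\ge m_1^2/(2N^4)$, and so
$$\sum_{G_k\times G_k'}Q^2\ge\frac{w^2}{D^4}\cdot\frac{m_1^2}{2N^4\max\nu}\succeq s^2.$$

Now multiply all signs in each group by a new sign common to that group. The product of the new signs of $G_k$ and $G_k'$ has coefficient $\frac12\sum_{G_k\times G_k'}Q(z,z')\xi_z\xi_{z'}$. The fourth moment of this coefficient is at most nine times its squared variance. By the Paley-Zygmund inequality, its magnitude is $\succeq s$ with probability at least $1/16$, independently over $k$. Likely this holds for at least $q/32$ values of $k$, and Proposition 1(c) gives (5).

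*Proof of (4).* Choose reference pairs $(i',j')$ and $(a',b')$, each of two distinct indices, independently and uniformly. The *section* of a block is the function of two cells $(i,a),(j,b)$ that equals $Q((i,i';a,a'),(j,j';b,b'))$ when this is a pair of switches in the block, and is zero otherwise. As a matrix with rows $(i,j)$ and columns $(a,b)$, it has rank at most $D$.

A given pair of switches matches the references with probability at most $N^{-2}$, and a given single switch with probability $n^{-2}$. So the section of a block that is not thin has expected squared norm at most $s^2n^2$. For a thin block, either the support of the section has expected size at most $\Gamma n^2$, or its set of first cells, or of second cells, has expected size at most $\Gamma n$. By Markov's inequality, we can fix references for which all these bounds hold up to a factor $\preceq1$.

Put the small supports in $\mathcal W$ and the small sets of cells in $V$. Add to $V$ all cells in the reference rows and columns.

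Off the diagonal and away from the reference indices, $A^r_{ij}$ differs from $\partial A^r_{(i,i'),(j,j')}$ by an additive matrix, and likewise for $B^r$. For $i\ne j$ and $a\ne b$, we can therefore write $\sum_rA^r_{ij}B^r_{ab}$ as the sum of

- the sections of the blocks that are not thin;
- $2D$ products $A_{ij}B_{ab}$ having an additive factor;
- a remainder, which vanishes unless one of the two cells is in $V$ or the pair is in $\mathcal W$.

The remainder is itself a sum of $\preceq1$ products of matrices with zero diagonal. Fixing either cell thus leaves a matrix of rank $\preceq1$. The sum of the remainder over pairs of cells of $\sigma$ equals the sum with the first cell in $H$, plus the sum with the second cell in $H$, plus a function of $\omega(\sigma)$.

Split each section in the first item into at most $D$ products by the singular value decomposition, and project both factors onto the centred matrices. These terms form $U$. What is left has an additive factor. All such terms, the two sums over $H$, and the terms $i=j$ of $T$ make up $S^H$. This proves (4).

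**Step 3: the quadratic part.** We show that, likely,
$$|U(\pi)|\preceq s,\qquad|U(\tilde\pi)-U(\pi)|\preceq\sqrt\lambda\,s. \tag{6}$$

Suppose the indices are assigned independently to classes $I_k$ with probabilities $p_k$. For centred $A$ and $k\ne l$,
$$\mathbb E|A_{I_k\times I_l}|_*^2\le5p_kp_l\|A\|^2. \tag{7}$$
To see this, replace each indicator summed against a full row or column of $A$ by its centred version, and expand the squares. The four terms of $|\cdot|_*^2$ contribute at most $1,1,1$ and $2$ times $p_kp_l\|A\|^2$.

Let $I_0$ be the complement of $J$, and split $J$ into $I_1,I_2$ by fair coins. Let $\sigma$ be $\pi$ or $\tilde\pi$. The classes $\sigma(I_k)$ also form an independent assignment, with the same probabilities. Given the classes and their images, the three restrictions of $\sigma$ are independent. On $\mathcal G$ they are $3q$-regular, provided every class has at least half its expected size. That proviso fails with probability at most $3e^{-c\lambda n}\le Cn^{-2}$.

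For a term $[A,B]$ of $U$, let $F_{kl}$ be the part of $[A,B](\sigma)$ with $i\in I_k$ and $j\in I_l$. Always $|F_{kl}|\le\|A\|\|B\|$. For $k\ne l$, Proposition 2(c), Cauchy-Schwarz and (7) give
$$\mathbb E|F_{kl}|1_{\mathcal G}\preceq\sqrt{p_kp_l}\,\|A\|\|B\|/n\preceq\sqrt\lambda\,s.$$
The part of $[A,B](\sigma)$ involving $J$ is the average, over the coins, of $F_{01}+F_{10}+F_{02}+F_{20}+4F_{12}$. The rest is the same for $\pi$ and $\tilde\pi$. This proves the second bound in (6). The first follows in the same way, on splitting all indices into two classes by fair coins.

**Step 4: distance from the threshold.** Choose $\eta$ with $1/\eta\preceq1$ and
$$\eta\,(1+|V|/n+|\mathcal W|/n^2)\le1/q,$$
and put $R=3+2q/\eta$. Let $s_H$ be the infimum of those $r\ge s$ for which some vectors $\phi,\psi$ satisfy
$$\sum_{i,a}\min\big((S^H_{ia}-\phi_i-\psi_a)^2/r^2,\,1\big)\le Rn. \tag{8}$$
We show that, for $H=\pi\cap V$, it is likely that
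$$s_H\preceq|T(\pi)-t|. \tag{9}$$

Fix $\pi$ with $s_H\ge2s$. Rotating a triple of rows changes $S^H(\pi)$ by
$$\Delta(i,j,k)=S^H_{i\pi(j)}+S^H_{j\pi(k)}+S^H_{k\pi(i)}-S^H_{i\pi(i)}-S^H_{j\pi(j)}-S^H_{k\pi(k)}.$$
For each $k$, this has the form $S^H_{i\pi(j)}-\phi_i-\psi_{\pi(j)}$. Now (8) fails at $r=s_H/2$, and at most $3n$ pairs $(i,j)$ give a triple with a repeated index. So $\min(4\Delta^2/s_H^2,1)$ has mean at least $(R-3)/n$ over distinct triples.

Choose $\lfloor\eta n\rfloor$ disjoint ordered triples uniformly. The sum of $\min(4\Delta^2/s_H^2,1)$ over them has mean $\mu\ge q$ and variance at most $\mu+C\mu^2/n$. Likely it is at least $q/2$. Rotate each triple independently with probability $1/2$, obtaining $\pi^\circ$. By Proposition 1(b), likely
$$\Big|T(\pi)-U(\pi)+\sum_{\text{rotated}}\Delta-t\Big|>2s_H. \tag{10}$$

Now let $\pi$ be uniform again. Each of $\pi$ and $\pi^\circ$ is uniform and independent of the triples. By the choice of $\eta$, likely neither has a cell in $V$, or a pair in $\mathcal W$, that uses a row of a triple. In that case $\omega(\pi^\circ)=\omega(\pi)$, and by (4) the left side of (10) is $|T(\pi^\circ)-U(\pi^\circ)-t|$. Since $\pi^\circ$ has the law of $\pi$, it is likely that
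$$s_H<2s\qquad\text{or}\qquad|T(\pi)-U(\pi)-t|>2s_H.$$
If $s_H\le\max(2s,|U(\pi)|)$, then (9) follows from (5) and (6). Otherwise $|T(\pi)-t|>s_H$, which again gives (9).

**Step 5: the linear part.** Let $\mathcal F$ be generated by $J$ and the values of $\pi$ off $J$. Given $\mathcal F$, Proposition 2(a) applies to $\tilde\pi$ on $J$; it uses only the bound on the entries of $\Theta$. So the probability that $\pi$ or $\tilde\pi$ has a cell in $V$, or a pair in $\mathcal W$, using a row of $J$ is at most
$$C\lambda(|V|/n+|\mathcal W|/n^2)\preceq\lambda.$$
Thus, likely, $\omega(\tilde\pi)=\omega(\pi)$, and $H=\pi\cap V$ equals the $\mathcal F$-measurable set $H_0$ of its cells with rows outside $J$. Likely also $|H|\le h_0$, where $h_0=q|V|/n\preceq1$.

For every $H$ of size at most $h_0$, apply Proposition 3 to the matrix in (8) with $r=2s_H$. This gives a set $V_H$ of $\preceq n$ changed cells, and a matrix $S'_H$ of rank $\preceq1$ and norm $\preceq s_H\sqrt n$.

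We check that the cells in the rows of $J$ avoid $V_H$. For a fixed $H$,
$$\mathbb P(|\pi\cap V_H|\ge k)\le\Big(\frac{e^2|V_H|}{nk}\Big)^k.$$
A union bound over at most $(n^2+1)^{h_0}$ sets shows that, likely, $|\pi\cap V_H|\preceq1$ for all of them. Given $\pi$, with $H=\pi\cap V$, the mean of $|V_H\cap(J\times J')|$ is at most $\lambda^2|V_H|+\lambda|\pi\cap V_H|$. So the $\mathcal F$-measurable event
$$|V_{H_0}\cap(J\times J')|\preceq\lambda^2n$$
is likely. On this event and $\mathcal G$, Proposition 2(a) bounds the conditional probability that $\pi$ or $\tilde\pi$ meets that set by $\preceq\lambda^2n/m\preceq\lambda$.

Consequently, it is likely that
$$S^H(\tilde\pi)-S^H(\pi)=S'_H(\tilde\pi)-S'_H(\pi).$$
Subtracting row and column means from $S'_H$ does not alter this difference. The resulting matrix is a sum of $\preceq1$ terms $fg^\top$, with $\mathbf 1^\top f=\mathbf 1^\top g=0$ and $\|f\|\|g\|\preceq s_H\sqrt n$.

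Apply Proposition 2(b), given $\mathcal F$, to the terms belonging to $H_0$. It shows that, likely,
$$|S^H(\tilde\pi)-S^H(\pi)|\preceq m^{-1/2}\sum_{\text{terms}}|f_J|_*|g_{J'}|_*.$$
Given $\pi$, the terms belonging to $H$ are fixed. They satisfy $\mathbb E|f_J|_*^2\le2\lambda\|f\|^2$ and $\mathbb E|g_{J'}|_*^2\le2\lambda\|g\|^2$. By Cauchy-Schwarz and Markov's inequality, the right side is likely $\preceq\sqrt\lambda\,s_H$.

Combining this with (4), (6) and (9), it is likely that
$$|T(\tilde\pi)-T(\pi)|\preceq\sqrt\lambda\,s_H\preceq\sqrt\lambda\,|T(\pi)-t|.$$
By the choice of $c_0$, this implies (3). ∎

### 2.3 Consistency

The bound is attained, up to logarithmic factors, by adding one feature to each of two characteristic kernels. Suppose $\rho>0$. Let $f,g$ be leading singular functions of $h$, with unit variance. They are bounded by (1), and their correlation is $\rho$.

**Theorem 6 (Sufficient sample sizes).** *Assume (1), and let $k_0,l_0$ be characteristic kernels bounded by one.*

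*(a) The level $\alpha$ HSIC permutation test with the characteristic kernels $k_0+f\otimes f$ and $l_0+g\otimes g$ has power at least $1-C/(\alpha n\rho^2)$.*

*(b) If their product is replaced by the joint kernel $k_0l_0+h\otimes h/\|h\|_2^2$, the power is at least $1-C/(\alpha n\|h\|_2^2)$.*

*Proof.* Let $u(x,y)=f(x)g(y)$ in (a), and $u=h/\|h\|_2$ in (b). Put $\gamma=\int uh\,dP_0$, which is $\rho$ or $\|h\|_2$. The kernel on pairs has a feature map $\Phi$ with $u$ as one coordinate and $\int\|\Phi\|^2dP_0\le4$. Up to scale, the biased statistic is
$$T(\sigma)=\Big\|\sum_i\Phi(x_i,y_{\sigma(i)})-\frac1n\sum_{i,a}\Phi(x_i,y_a)\Big\|^2.$$
By Hoeffding's variance formula [12], its average $\bar T$ over $\sigma$ is at most $(n-1)^{-1}\sum_{i,a}\|\Phi(x_i,y_a)\|^2$. Hence $\mathbb E\bar T\le16n$.

The coordinate $u$ gives $T(\pi)\ge S^2$, where
$$S=\Big(1-\frac1n\Big)\sum_iu(X_i,Y_i)-\frac1n\sum_{i\ne j}u(X_i,Y_j).$$
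Since $u$ integrates to zero in each argument, $S$ has mean $(n-1)\gamma$ and variance at most $Cn$. So $S\ge n\gamma/4$ except with probability $C/(n\gamma^2)$. The permutation p-value is at most $\bar T/T(\pi)$, and Markov's inequality completes the proof. ∎

Part (b) is optimal in order among all tests, because the sample laws are within $(e^{n\|h\|_2^2}-1)^{1/2}$ in total variation.

**Corollary 7 (Consistency with the best marginal kernels).** *Let $c$ be as in Theorem 5, and consider alternatives satisfying (1) with $\varepsilon_n\le(\log n)^{-2/c}$. If $n\rho_n^2\to\infty$, some sequence of HSIC permutation tests is consistent. If $n\rho_n^2\le(\log n)^{-2/c}$, every sequence of level $\alpha$ HSIC tests has power at most $\alpha+o(1)$.*

This is immediate from Theorems 5 and 6.

**Corollary 8 (An exponential gap).** *Let $X,Y\in\mathbb R^d$ have standard normal marginals and $h(x,y)=\varepsilon\sin\langle x,y\rangle$, with $\varepsilon=d^{-3/c}$. For $n\le2^{d/2}$, every level $\alpha$ product test of rank at most $d$ has power at most $\alpha+C/d$. The test with a joint kernel in Theorem 6(b) has power at least $1-Cd^{6/c}/(\alpha n)$.*

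*Proof.* Compose the integral operator with kernel $e^{\mathrm i\langle x,y\rangle}$ with its adjoint. The result has kernel $e^{-\|x-x'\|^2/2}$, whose Gaussian integral in either argument is at most $2^{-d/2}$. Schur's test gives $\rho^2\le\varepsilon^22^{-d/2}$. On the other hand, $\|h\|_2^2=\varepsilon^2(1-5^{-d/2})/2\ge\varepsilon^2/4$. Apply Theorems 5 and 6. ∎

The gap can be located in the argument of [8]. That argument shows that $P_{XY}-P_XP_Y$ vanishes on rectangles, and concludes that it vanishes. A signed measure can, however, be very small on every rectangle and much larger in total variation. If $\tau$ is the largest correlation between an event in $\mathcal X$ and an event in $\mathcal Y$, then $\tau\le\rho\le\tau(1-\log\tau)$ [16]. Up to logarithms, the best pair of kernels is thus limited by the strongest $2\times2$ contingency table.

A loss also occurs when weak dependence is spread over many coordinates. Let $X$ be uniform on $\{\pm1\}^n$ and $Y_k=X_k\xi_k$, where the $\xi_k$ are independent signs with mean $r=n^{-a}$ and $1/2<a<1$. The statistic $\sum_i\langle X_i,Y_i\rangle$ gives a consistent test, yet no HSIC test has asymptotic power above its level. To see this, replace the likelihood ratio by one where $|\sum_k\xi_k|>nr+3\sqrt{n\log n}$, and renormalize. The marginals stay uniform, and the law moves by $O(n^{-4})$ in total variation. Now (1) holds with $\varepsilon=O(r\sqrt{n\log n})$. The maximal correlation is the largest nonconstant Fourier coefficient of the law of $\xi$ in absolute value, so it is $r+O(n^{-4})$, and Theorem 5 applies.

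The factor $\log n$ in Theorem 5 cannot be replaced by a constant, even for fixed kernels. Fix an integer $b$ and $\varepsilon>0$, and let $\beta\to0$. Take uniform marginals on $[0,1]$. Let $u_1,\dots,u_b$ have mean zero, with $u_j$ equal to $\pm1$ on a set of measure $\beta^j$ and zero elsewhere, these sets being disjoint. Put
$$h=\varepsilon\sum_ju_j\otimes u_{b+1-j},\qquad f=\sum_j\beta^{(b+1-2j)/3}u_j,\qquad k=l=f\otimes f.$$
Then $\rho^2=\varepsilon^2\beta^{b+1}$. Choose $n$ so that $n\rho^2\to b^{-1/2}$.

With probability tending to one, no observation lies in the support of $u_j\otimes u_{j'}$ for $j+j'>b+1$. The terms of $\sum_if(X_i)f(Y_i)$ with $j+j'<b+1$ have mean zero and total variance tending to zero. The correction for centring is $O_P(\|f\|_2^2)=o_P(1)$. The empirical statistic therefore satisfies
$$n\sqrt{\mathrm{HSIC}}=\Big|\sum_ih(X_i,Y_i)/\varepsilon\Big|+o_P(1).$$
This sum has variance at most $nb\beta^{b+1}$. Its mean is zero under the null and $n\varepsilon b\beta^{b+1}$ under the alternative. A threshold at half the latter value has both errors $O(b^{-1/2})$, although $\varepsilon+n\rho^2$ can be made arbitrarily small.

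Finally, some assumption beyond small $\rho$ is needed when the test may use both unpaired samples. If $X,Y$ are uniformly distributed orthogonal unit vectors in $\mathbb R^d$, then $\rho=1/(d-1)$, but the unpaired sample reveals the pairing. For kernels fixed in advance, we have not determined the best sample size against alternatives that are far from independence.
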